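Claude

*Autonomous unpublished manuscript*

PAPER

# Learning Sign Constrained Linear Predictors at an Almost Optimal Rate from a Single Shuffle

**SUMMARY** Stochastic dual coordinate ascent (SDCA) minimizes a smooth empirical risk under sign constraints in about $(n+\kappa)\log(1/\epsilon)$ iterations, where $n$ is the number of examples and $\kappa$ is the condition number. This guarantee and its accelerated successors need a fresh random example at every iteration. This paper shows that one shuffle is enough. If the examples are stored in a uniformly random order and always read in that order, then $(n+\sqrt{n\kappa})\log(1/\epsilon)$ reads suffice, up to a subpolynomial factor. The best earlier bound we know for such access is $n\sqrt\kappa\log(1/\epsilon)$. A lower bound for span methods shows that the new rate is almost optimal.

**key words:** *sign constraints, convex optimization, empirical risk minimization, shuffle once, variance reduction, cross-fitting.*

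## 1. Introduction

A linear predictor with prescribed signs on some of its weights is trained by solving

$$
\min\ P(w)\quad\text{wrt } w\in\mathcal S,\qquad P(w):=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\phi_i(\langle w,x_i\rangle). \tag{1}
$$

Here $x_i\in\mathbb R^d$, $\lambda>0$, and $\mathcal S$ is the set of weight vectors with the prescribed signs. Each loss $\phi_i$ is convex and $1/\gamma$-smooth, as the log loss, the square loss and the smoothed hinge loss are. Let $R:=\max_i\|x_i\|$ and $\kappa:=R^2/(\lambda\gamma)$.

Takada et al. [19, Theorem 1] proved that SDCA reaches expected primal error $\epsilon_{\rm P}$ on (1) after

$$
(n+\kappa)\log\frac{(n+\kappa)h_{\rm D}^{(0)}}{\epsilon_{\rm P}} \tag{2}
$$

iterations, where $h_{\rm D}^{(0)}$ is the initial dual error. Accelerated methods lower the leading factor to $n+\sqrt{n\kappa}$, which is essentially optimal for gradient-based algorithms [20]. These results assume independent sampling, and therefore random access to the data.

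We remove that assumption and keep the accelerated rate almost intact. The examples are stored once in a uniformly random order. The algorithm may only scan them from first to last, in the same order every time. A training set that is an i.i.d. sample is already in such an order. We show that error $\epsilon_{\rm P}$ is reached with probability $1-\delta$ after

$$
e^{O(\sqrt\Lambda)}\,\bigl(n+\sqrt{n\kappa}\bigr)\,G\quad\text{reads},\qquad G:=\log\frac{5H}{\epsilon_{\rm P}},\quad \Lambda:=\log\frac{n\kappa G}{\delta}, \tag{3}
$$

where $H$ bounds the initial primal error. A read costs $O(d)$ operations, and the working memory is $O(d\sqrt\Lambda)$ numbers.

To compare the bounds, let $\kappa$, $G$ and $1/\delta$ be at most polynomial in $n$, so that the first factor in (3) is $n^{o(1)}$. Fix $\nu\in(0,1)$.

- For a single shuffle and general smooth losses, the best published bound we know is the $O(n\sqrt\kappa\,G)$ of accelerated full gradient descent. Bound (3) improves it by the factor $\min\{n,\kappa\}^{1/2}/n^{o(1)}$.
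- For $\kappa\ge n^{1+\nu}$, bound (3) is polynomially smaller than (2), despite the weaker access.
- For $\kappa\le n^{1-\nu}$, a different parameter choice gives $O(n+nG/\log n)$ reads, which SDCA cannot attain [5].

The factor $n^{o(1)}$ is a real loss relative to accelerated methods with random access, and also relative to (2) when $\kappa$ is close to $n$. Our constants are large, and we make no claim about practical speed.

Section 2 reviews earlier results, and Section 3 fixes the problems and the access model. Section 4 gives the outer algorithm and the main theorem. Section 5 describes the subproblem solver, which contains the main new idea. Section 6 gives the lower bound, and Section 7 concludes. All proofs are in the appendices.

## 2. Related work

Tajima et al. [18] studied sign-constrained support vector machines. Takada et al. [19] treated general smooth losses by extending the SDCA analysis of [14]. With independent sampling, accelerated proximal SDCA [15], SPDC [22] and Katyusha [1] all apply to (1) and give $n+\sqrt{n\kappa}$ up to logarithms. For $\kappa\ll n$, Hannah et al. [5] showed that SVRG [9], [21] saves a further factor $\log(n/\kappa)$ and that SDCA does not.

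Recent work shows that stochastic gradient descent [11] and coordinate descent [24] can match independent sampling when a new permutation is drawn for every pass. A fixed order behaves differently. The example of Sun and Ye [17], on which cyclic coordinate descent is polynomially slower than its randomized version, has a permutation-invariant Hessian. That Hessian arises in the dual of ridge regression with equal inputs. Hence one cannot simply run SDCA over a once-shuffled file.

The variance-reduced methods analyzed for a fixed order, such as Prox-DFinito [7] and shuffle-once SVRG [12], have general bounds of order $\kappa$ or $\kappa^{3/2}$ passes. A recent account [23] notes that the bounds for shuffled variance reduction remain above the accelerated rate.

Two works are closest to ours. Shamir [16] proved that SVRG needs only one shuffle for regularized least squares when $\kappa$ is below $n$ by logarithmic factors. His proof uses matrix concentration and is specific to quadratics. For other losses, he observed that a sample of size below $\sqrt n$ looks like an independent one. Jin et al. [8] showed that one sample drawn with replacement can serve all subproblems of an accelerated proximal point method, if the subproblem solutions are accurate and randomly perturbed. Such a sample contains repeated examples, which a sequential reader with small memory cannot supply. Restricting it to size $\sqrt n$ would give about $n+n^{3/4}\sqrt\kappa$ reads, and (3) improves on that as well.

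Several of our tools are borrowed. The outer loop is the accelerated proximal point method [3], [4], [10]. Reusing a random object by rounding results at a random offset goes back to Saks and Zhou [13], and it plays the role of the perturbation in [8]. The inner steps are proximal SVRG steps [21]. Evaluating an estimate only on data not used to fit it is called cross-fitting in statistics [2]. What is new is a recursively cross-fitted control variate, which lets one random order produce high accuracy for arbitrary smooth convex losses.

## 3. Primal and dual problems

For disjoint $\mathcal I_\ge,\mathcal I_\le\subseteq[d]$, let

$$
\mathcal S:=\{w\in\mathbb R^d\mid w_h\ge0\ \ \forall h\in\mathcal I_\ge,\quad w_h\le0\ \ \forall h\in\mathcal I_\le\}.
$$

The Euclidean projection $\pi$ onto $\mathcal S$ sets every entry of the wrong sign to zero. It is nonexpansive. The function $f_i(w):=\phi_i(\langle w,x_i\rangle)$ is convex and $L$-smooth with $L:=R^2/\gamma$. Write $f:=\frac1n\sum_if_i$. We assume $R>0$ and $\kappa=L/\lambda\ge1$. The latter can be arranged by decreasing $\gamma$.

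Let $w_\star$ solve (1). The dual objective [19] is

$$
D(\alpha):=-\frac1{2\lambda n^2}\Bigl\|\pi\Bigl(\sum_{i=1}^n\alpha_ix_i\Bigr)\Bigr\|^2-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i).
$$

We are given $w^{(0)}\in\mathcal S$ and a positive $H\ge P(w^{(0)})-P(w_\star)$, neither depending on the storage order. For non-negative losses, $w^{(0)}=0$ and $H=P(0)$ will do. In general a duality gap can be used. The initial gap of SDCA is at most $(n+\kappa)h_{\rm D}^{(0)}$ by [19, (A·19)], so $G$ then exceeds the logarithm in (2) by at most $\log5$.

For $\rho>0$ and a center $y\in\mathbb R^d$, put $\mu:=\lambda+\rho$ and define the subproblem

$$
\hat w(y):=\operatorname*{argmin}_{w\in\mathcal S}Q_y(w),\qquad Q_y(w):=P(w)+\frac\rho2\|w-y\|^2. \tag{4}
$$

Its dual solution is $\hat\alpha_i(y):=-\phi_i'(\langle\hat w(y),x_i\rangle)$. For every $\zeta>0$, optimality gives

$$
\hat w(y)=\pi\bigl(\hat w(y)-\zeta\nabla Q_y(\hat w(y))\bigr). \tag{5}
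$$

Taking $\zeta=1/\mu$ yields $\hat w(y)=w_y(\hat\alpha(y))$, where

$$
w_y(\alpha):=\pi\Bigl(\frac1\mu\Bigl(\rho y+\frac1n\sum_{i=1}^n\alpha_ix_i\Bigr)\Bigr). \tag{6}
$$

**Access model.** A uniformly random permutation $\tau$ of $[n]$ is drawn once, and position $p$ of a read-only store holds example $\tau(p)$. A *pass* reads positions $1,\dots,n$ in turn. It counts as $n$ reads even if some examples are ignored. An example and its loss derivative are available only while it is being read. Arithmetic is exact, and evaluating $\phi_i'$ or a floor takes unit time.

## 4. Single-shuffle framework

Section 5 constructs a procedure CrossFit that solves (4) accurately if $\rho$ is somewhat larger than $L/n$ and the center $y$ is independent of $\tau$. Its output depends on $\tau$, so it cannot be used directly to form the next center. We therefore convert the output to dual variables and round them at a random offset. With high probability, the result equals the rounding of the exact dual solution, which does not depend on $\tau$.

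Fix positive integers $T$ and $m$, and let $\delta\in(0,1)$. Set

$$
\Gamma:=\frac{n^6\kappa T^2}{\delta^2},\qquad W:=2^{m+8}\,\Gamma^{2/m},\qquad \rho:=\frac{WL}{n},\qquad\theta:=\sqrt{\frac\lambda\mu}, \tag{7}
$$

$$
\chi:=\sqrt{\frac n{W\kappa}},\qquad c:=\frac1{\sqrt{1+\chi}},\qquad H_t:=c^{\,t-1}H,\qquad s_t:=\frac1R\sqrt{\frac{\mu H_t}{n\kappa}}. \tag{8}
$$

**Algorithm 1:** Single-shuffle algorithm for minimizing $P$ over $\mathcal S$.

Set $z^{(0)}:=w^{(0)}$. For $t:=1$ to $T$:

1. $y^{(t)}:=(w^{(t-1)}+\theta z^{(t-1)})/(1+\theta)$.
2. $\tilde w:=\mathrm{CrossFit}(y^{(t)},m,0)$.
3. Draw $\omega_t$ uniformly from $[0,1)$, independently of everything else.
4. In one pass compute $w^{(t)}:=w_{y^{(t)}}(\alpha^{(t)})$, where $\alpha_i^{(t)}:=s_t\bigl\lfloor\omega_t-\phi_i'(\langle\tilde w,x_i\rangle)/s_t\bigr\rfloor$.
5. $z^{(t)}:=w^{(t-1)}+(w^{(t)}-w^{(t-1)})/\theta$.

**Theorem 1:** Suppose that $W\le n$, and let $h_{\rm P}^{(t)}:=P(w^{(t)})-P(w_\star)$. With probability at least $1-\delta$ over $\tau$ and $\omega_1,\dots,\omega_T$,

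$$
h_{\rm P}^{(t)}\le5H\Bigl(1+\sqrt{\frac n{W\kappa}}\Bigr)^{-(t-1)/2}\qquad\text{for all }t\in[T]. \tag{9}
$$

Each iteration makes fewer than $2^{m+1}$ passes. The algorithm uses $O(d)$ operations per read and stores $O(md)$ numbers.

**Corollary 1:** Let $0<\epsilon_{\rm P}<H$, and define $G$ and $\Lambda$ as in (3). A point $w\in\mathcal S$ with $P(w)-P(w_\star)\le\epsilon_{\rm P}$ can be found with probability at least $1-\delta$ within the following budgets.

(i) For all parameter values, $e^{O(\sqrt\Lambda)}(n+\sqrt{n\kappa})G$ reads and $O(d\sqrt\Lambda)$ memory suffice.

(ii) Fix $\nu\in(0,1)$. If $n$ is sufficiently large, $\kappa\le n^{1-\nu}$, $G\le n$ and $\delta\ge1/n$, then $O(n+nG/\log n)$ reads and $O(d)$ memory suffice. The constants depend only on $\nu$.

Both statements are proved in Appendix B. For a guarantee in expectation, take $\delta=\epsilon_{\rm P}/H$ and use one more pass to choose the better of $w$ and $w^{(0)}$. The expected error is then at most $2\epsilon_{\rm P}$. The overhead in (i) is still $n^{o(1)}$ when $\kappa$ and $H/\epsilon_{\rm P}$ are polynomial in $n$.

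It remains to implement Step 2.

## 5. Implementation of the subproblem solver

Throughout this section $y$ is fixed, $W\le n$, and

$$
\ell:=\Bigl\lfloor\frac n{2^{m+1}}\Bigr\rfloor,\qquad\beta:=\frac{\Gamma^{-1/m}}8,\qquad\eta:=\frac\beta L. \tag{10}
$$

### 5.1 Cross-fitted control variates

For a set $I$ of positions, call a random vector *$I$-determined* if it is a function of $(\tau(p))_{p\in I}$. The training set itself is fixed, so such a vector may still involve sums over all examples.

Suppose that stochastic steps on the positions $I$ have produced an $I$-determined point $a$. SVRG would now compute $\nabla f(a)$ and correct it using examples from unused positions. But $a$ was fitted to the examples in $I$. Their gradients at $a$ need not resemble those of the unused examples, so the correction can be biased.

We avoid evaluating those gradients. Let $a'$ be a second approximate solution that is $I'$-determined, where $I'\cap I=\emptyset$ and $|I'|=|I|$. With $q:=|I|/n$, define

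$$
v:=\frac1n\Bigl(\sum_{p\notin I}\nabla f_{\tau(p)}(a)+\sum_{p\in I}\nabla f_{\tau(p)}(a')\Bigr). \tag{11}
$$

Let $J=\{p_1<\dots<p_\ell\}$ be disjoint from $I\cup I'$. Starting from $u_1:=a$, for $j=1,\dots,\ell$ and $i:=\tau(p_j)$, compute

$$
\begin{aligned}
g_j&:=\nabla f_i(u_j)-(1-q)\nabla f_i(a)-q\nabla f_i(a')+v,\\
u_{j+1}&:=\pi\Bigl(\frac{u_j-\eta g_j+\eta\rho y}{1+\eta\mu}\Bigr).
\end{aligned} \tag{12}
$$

The output of this *merge* is $a^+:=\frac1\ell\sum_{j=1}^\ell u_j$. Since

$$
v=\nabla f(a)+\frac1n\sum_{p\in I}\bigl(\nabla f_{\tau(p)}(a')-\nabla f_{\tau(p)}(a)\bigr),
$$

the vector $v$ is $(I\cup I')$-determined. Hence $a^+$ is $I^+$-determined, where $I^+:=I\cup I'\cup J$.

### 5.2 Recursive implementation

A merge turns two estimates on disjoint positions into a better one. We arrange the merges in a binary tree.

**Algorithm 2:** $\mathrm{CrossFit}(y,k,o)$, with depth $k$ and position offset $o$.

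1. If $k=0$, return $y$. Otherwise let $b:=(2^{k-1}-1)\ell$.
2. $a:=\mathrm{CrossFit}(y,k-1,o)$ and $I:=\{o+1,\dots,o+b\}$.
3. $a':=\mathrm{CrossFit}(y,k-1,o+b)$ and $I':=\{o+b+1,\dots,o+2b\}$.
4. In one pass, compute $v$ by (11).
5. In one pass, run (12) on $J:=\{o+2b+1,\dots,o+2b+\ell\}$. Return $a^+$.

By induction, the output is determined by the $(2^k-1)\ell$ positions following $o$. In particular, every merge within $\mathrm{CrossFit}(y,m,0)$ has $|I^+|\le n/2$.

**Theorem 2:** Suppose that $W\le n$. For each fixed $y$, the output $\tilde w$ of $\mathrm{CrossFit}(y,m,0)$ satisfies

$$
\mathbb E\|\tilde w-\hat w(y)\|^2\le\frac n\Gamma\,\|y-\hat w(y)\|^2. \tag{13}
$$

The proof is in Appendix A.

### 5.3 Cost of an iteration

The tree has $2^m-1$ merges, each taking two passes. Step 4 of Algorithm 1 takes one more, for a total of $2^{m+1}-1$. A read involves at most three loss derivatives and a constant number of vector operations. The recursion keeps $O(1)$ vectors per level. The dual variables are added into the sum (6) as they are produced and are never stored. This proves the cost statements of Theorem 1.

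## 6. Lower bound

A *span method* starts from the zero vector. It forms new vectors only by linear combination, by applying $\pi$, and by evaluating the gradient of the current example at a vector it already holds. Its memory is unrestricted. Algorithm 1 with $w^{(0)}=0$ is a span method, because its rounding maps zero to zero.

**Proposition 1:** For every $n\ge2$ and $\kappa\ge1$, there is an instance of (1) with square losses that has the following property. For every span method and every integer $1\le k\le n/2$, with probability at least $1/2$, all feasible vectors $w$ held after $k$ passes satisfy

$$
P(w)-P(w_\star)\ge\frac{2n}\kappa\Bigl(1+\sqrt{\frac{2n}\kappa}\Bigr)^{-8k}P(0).
$$

The proof, in Appendix C, adapts Nesterov's chain function, which also underlies the lower bounds in [5], [20]. For $\kappa\ge n$ and $\epsilon_{\rm P}\le(n/\kappa)^2P(0)$, it follows that

$$
\Omega\Bigl(\min\Bigl\{n,\ \sqrt{\kappa/n}\,\log\frac{P(0)}{\epsilon_{\rm P}}\Bigr\}\Bigr)
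$$

passes are necessary. Whenever the second term is the smaller one, (3) is optimal among span methods up to its subpolynomial factor.

## 7. Conclusions

Independent sampling is not needed for accelerated learning under sign constraints. One random order, scanned repeatedly with little memory, gives the rate $n+\sqrt{n\kappa}$ up to a subpolynomial factor for all smooth convex losses. Cross-fitting controls the dependence on the order within a subproblem, and rounding the dual variables removes it between subproblems. The remaining overhead comes from the size of the merge tree. We do not know whether it can be made polylogarithmic.

## Appendix A: Proof of Theorem 2

Write $\hat w:=\hat w(y)$ and

$$
r_i(w):=\nabla f_i(w)-\nabla f_i(\hat w),\qquad B_i(w):=f_i(w)-f_i(\hat w)-\langle\nabla f_i(\hat w),w-\hat w\rangle.
$$

The Bregman divergence of a convex $L$-smooth function between two points is at least the squared distance of their gradients divided by $2L$. Applying this in both directions gives

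$$
\|r_i(w)\|^2\le2LB_i(w),\qquad\langle r_i(w),w-\hat w\rangle\ge B_i(w)+\frac{\|r_i(w)\|^2}{2L}. \tag{A·1}
$$

We measure an $I$-determined vector $a$ by its *held-out error*

$$
\mathcal E(a,I):=\mathbb E\Bigl[\frac1n\sum_{p\notin I}B_{\tau(p)}(a)+\frac\mu2\|a-\hat w\|^2\Bigr].
$$

Consider one merge with $|I^+|\le n/2$, and put $\mathcal E:=\max\{\mathcal E(a,I),\mathcal E(a',I')\}$. For a nonempty set $A$ of positions, define

$$
\bar r_A(w):=\frac1{|A|}\sum_{p\in A}r_{\tau(p)}(w),\qquad
\xi_A:=v-\nabla f(\hat w)-(1-q)\bar r_A(a)-q\,\bar r_A(a').
$$

**Lemma 1:** For every fixed nonempty $A$ disjoint from $I\cup I'$, it holds that $\mathbb E\|\xi_A\|^2\le6L\mathcal E/|A|$.

**Lemma 2:** The output of the merge satisfies $\mathcal E(a^+,I^+)\le8\beta\,\mathcal E$.

**Proof of Lemma 1:** By (11), $v-\nabla f(\hat w)=(1-q)\bar r_{I^c}(a)+q\,\bar r_I(a')$. Hence

$$
\xi_A=(1-q)\bigl[\bar r_{I^c}(a)-\bar r_A(a)\bigr]+q\bigl[\bar r_I(a')-\bar r_A(a')\bigr], \tag{A·2}
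$$

where terms multiplied by $q$ are omitted if $I=\emptyset$.

Condition on the examples in $I$. Then $a$ and $\bar r_{I^c}(a)$ are fixed, and $A$ holds a sample drawn without replacement from the remaining examples. The variance of its mean is at most the population second moment divided by $|A|$. Using (A·1) and $q\le1/4$, we obtain

$$
\mathbb E\|\bar r_A(a)-\bar r_{I^c}(a)\|^2\le\frac{2L\mathcal E}{(1-q)|A|}\le\frac{V^2}{|A|},\qquad V^2:=\frac83L\mathcal E.
$$

Now condition instead on the examples in $I'$ alone. Both $A$ and $I$ lie outside $I'$. The same argument shows that $\bar r_A(a')$ and $\bar r_I(a')$ have mean squared distances at most $V^2/|A|$ and $V^2/|I|$ from $\bar r_{(I')^c}(a')$.

Apply Minkowski's inequality to (A·2). This requires no independence between the two brackets. Since $|I|=qn$,

$$
\bigl(\mathbb E\|\xi_A\|^2\bigr)^{1/2}\le\frac V{\sqrt{|A|}}+V\sqrt{\frac qn}\le\frac{3V}{2\sqrt{|A|}}.
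$$

Squaring gives the claim.

q.e.d. of Lemma 1

**Proof of Lemma 2:** Let $e_j:=u_j-\hat w$ and $i:=\tau(p_j)$. From (12),

$$
g_j-\nabla f(\hat w)=r_i(u_j)+\xi_{\{p_j\}}.
$$

Equation (5) with $\zeta=\eta/(1+\eta\mu)$ reads

$$
\hat w=\pi\Bigl(\frac{\hat w-\eta\nabla f(\hat w)+\eta\rho y}{1+\eta\mu}\Bigr).
$$

Since $\pi$ is nonexpansive and $(1+\eta\mu)^2\ge1+2\eta\mu$,

$$
\begin{aligned}
(1+2\eta\mu)\|e_{j+1}\|^2
&\le\|e_j\|^2-2\eta\langle r_i(u_j)+\xi_{\{p_j\}},e_j\rangle+2\eta^2\|r_i(u_j)\|^2+2\eta^2\|\xi_{\{p_j\}}\|^2\\
&\le\|e_j\|^2-2\eta B_i(u_j)-2\eta\langle\xi_{\{p_j\}},e_j\rangle+2\eta^2\|\xi_{\{p_j\}}\|^2.
\end{aligned} \tag{A·3}
$$

The second line uses (A·1) and $\eta\le1/(2L)$.

Let $\mathcal F_j$ be generated by the examples in $I\cup I'\cup\{p_1,\dots,p_{j-1}\}$, and let $U_j$ be the set of all other positions. Then $|U_j|\ge n/2\ge\ell$. The vectors $a,a',v,u_j$ and the set $\tau(U_j)$ are $\mathcal F_j$-measurable. Given $\mathcal F_j$, the index $i$ is uniform on $\tau(U_j)$. Since every $B_i$ is non-negative,

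$$
\mathbb E[\xi_{\{p_j\}}\mid\mathcal F_j]=\xi_{U_j},\qquad
\mathbb E[B_i(u_j)\mid\mathcal F_j]=\frac1{|U_j|}\sum_{p\in U_j}B_{\tau(p)}(u_j)\ge\frac1n\sum_{p\notin I^+}B_{\tau(p)}(u_j).
$$

Take expectations in (A·3) and use $-2\langle\xi_{U_j},e_j\rangle\le\mu\|e_j\|^2+\|\xi_{U_j}\|^2/\mu$. Lemma 1, applied to $A=\{p_j\}$ and to $A=U_j$, gives

$$
2\eta\,\mathcal E(u_j,I^+)\le(1+2\eta\mu)\,\mathbb E\bigl[\|e_j\|^2-\|e_{j+1}\|^2\bigr]+\frac{6\eta L\mathcal E}{\mu\ell}+12\eta^2L\mathcal E.
$$

Sum over $j$ and divide by $2\eta\ell$. The held-out error is convex in its first argument, and $\mathbb E\|e_1\|^2\le2\mathcal E/\mu$. Therefore

$$
\mathcal E(a^+,I^+)\le\Bigl(\frac1{\eta\mu\ell}+\frac2\ell+\frac{3L}{\mu\ell}+6\eta L\Bigr)\mathcal E. \tag{A·4}
$$

By (7) and (10), $\ell\ge n/2^{m+2}$, $\beta^2=2^{m+2}/W$ and $L/\mu\le n/W$. Hence $L/(\mu\ell)\le\beta^2$. Since $W\le n$, also $1/\ell\le\beta^2$. The factor in (A·4) is thus at most $7\beta+5\beta^2$, which is at most $8\beta$ because $\beta\le1/8$.

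q.e.d. of Lemma 2

To finish, note that each leaf of the tree returns $y$, and

$$
\mathcal E(y,\emptyset)\le\frac{L+\mu}2\|y-\hat w\|^2.
$$

By Lemma 2 and induction on the depth, the held-out error at the root is at most $(8\beta)^m=1/\Gamma$ times this quantity. It is also at least $\frac\mu2\mathbb E\|\tilde w-\hat w\|^2$. Since $(L+\mu)/\mu\le1+n/W\le n$, inequality (13) follows.

q.e.d. of Theorem 2

## Appendix B: Proof of Theorem 1

Define the shifted Moreau envelope

$$
F(y):=Q_y(\hat w(y))-P(w_\star).
$$

We use the following standard facts. The function $F$ is non-negative, $F(w_\star)=0$, and $F\le P-P(w_\star)$ on $\mathcal S$. Its gradient is $\nabla F(y)=\rho(y-\hat w(y))$. It is $\rho$-smooth and strongly convex with modulus $\lambda\rho/\mu=\rho\theta^2$. The last two properties hold because, up to a constant, its conjugate is a convex $1/\lambda$-smooth function plus $\|\cdot\|^2/(2\rho)$ [6].

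Smoothness and $F\ge0$ give $\|\nabla F\|^2\le2\rho F$. Hence

$$
\sqrt{F(y+\Delta)}\le\sqrt{F(y)}+\sqrt{\rho/2}\,\|\Delta\|. \tag{A·5}
$$

Let

$$
\Psi(w,z):=F(w)+\frac{\rho\theta^2}2\|z-w_\star\|^2.
$$

The *ideal run* is Algorithm 1 with Step 2 replaced by $\tilde w:=\hat w(y^{(t)})$, using the same offsets $\omega_t$. It does not depend on $\tau$. The first lemma below is the usual estimate for Nesterov's accelerated step, included for completeness.

**Lemma 3:** For any $w$ and $z$, let $y:=(w+\theta z)/(1+\theta)$ and $\hat z:=w+(\hat w(y)-w)/\theta$. Then

$$
\Psi(\hat w(y),\hat z)\le(1-\theta)\Psi(w,z)\qquad\text{and}\qquad F(y)\le2\Psi(w,z).
$$

**Lemma 4:** For every choice of the offsets and every $t\in[T]$, the ideal run satisfies $F(y^{(t)})\le4H_t$ and $h_{\rm P}^{(t)}\le5H_t$.

**Proof of Lemma 3:** Put $g:=\nabla F(y)$ and $\bar z:=(1-\theta)z+\theta y$. Then $\hat w(y)=y-g/\rho$, $\hat z=\bar z-g/(\rho\theta)$ and $y-(1-\theta)w=\theta\bar z$. Smoothness, strong convexity and expansion of the square give, respectively,

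$$
\begin{aligned}
F(\hat w(y))&\le F(y)-\frac{\|g\|^2}{2\rho},\\
F(y)&\le(1-\theta)F(w)+\theta\langle g,\bar z-w_\star\rangle-\frac{\rho\theta^3}2\|y-w_\star\|^2,\\
\frac{\rho\theta^2}2\|\hat z-w_\star\|^2&=\frac{\rho\theta^2}2\|\bar z-w_\star\|^2-\theta\langle g,\bar z-w_\star\rangle+\frac{\|g\|^2}{2\rho}.
\end{aligned}
$$

Add these and use $\|\bar z-w_\star\|^2\le(1-\theta)\|z-w_\star\|^2+\theta\|y-w_\star\|^2$. This proves the first claim.

For the second, write

$$
y=\frac{w+\theta w_\star}{1+\theta}+\frac\theta{1+\theta}(z-w_\star).
$$

Convexity and (A·5) give $\sqrt{F(y)}\le\sqrt{F(w)}+\sqrt{\rho/2}\,\theta\|z-w_\star\|\le\sqrt{2\Psi(w,z)}$.

q.e.d. of Lemma 3

**Proof of Lemma 4:** We first check that

$$
1-\theta\le c^2\qquad\text{and}\qquad c+\frac1{\sqrt{n\kappa}}\le\sqrt c. \tag{A·6}
$$

The first inequality follows from $\theta=\chi/\sqrt{1+\chi^2}\ge\chi/(1+\chi)$. For the second, $2^9\le W\le n$ and $\kappa\ge1$ imply $1+\chi\le\sqrt n$ and $\chi\ge\kappa^{-1/2}$. By concavity, $1-(1+x)^{-1/4}\ge x/8$ on $[0,1]$. Therefore

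$$
\sqrt c\,(1-\sqrt c)\ge\frac{n^{-1/8}}{8\sqrt\kappa}\ge\frac1{\sqrt{n\kappa}}.
$$

Fix $t$, and write $y:=y^{(t)}$ and $\hat w:=\hat w(y)$. In the ideal run, $|\alpha_i^{(t)}-\hat\alpha_i(y)|\le s_t$ for all $i$. Thus

$$
\Delta:=\frac1n\sum_i\bigl(\alpha_i^{(t)}-\hat\alpha_i(y)\bigr)x_i
$$

has norm at most $Rs_t$, and (6) gives $\|w^{(t)}-\hat w\|\le Rs_t/\mu$.

Let $\Psi_t:=\Psi(w^{(t)},z^{(t)})$. The number $\sqrt{\Psi(w,z)}$ is the Euclidean norm of the pair $\bigl(\sqrt{F(w)},\sqrt{\rho/2}\,\theta\|z-w_\star\|\bigr)$. In the notation of Lemma 3, $z^{(t)}-\hat z=(w^{(t)}-\hat w)/\theta$. Together with (A·5), this shows that replacing $(\hat w,\hat z)$ by $(w^{(t)},z^{(t)})$ changes each entry of the pair by at most $\sqrt{\rho/2}\,\|w^{(t)}-\hat w\|$. Hence

$$
\sqrt{\Psi_t}\le c\sqrt{\Psi_{t-1}}+\frac{\sqrt\rho\,Rs_t}\mu\le c\sqrt{\Psi_{t-1}}+\sqrt{\frac{H_t}{n\kappa}}.
$$

Strong convexity gives $\Psi_0\le2F(w^{(0)})\le2H_1$. By (A·6) and induction, $\Psi_{t-1}\le2H_t$ for all $t$. Lemma 3 then yields $F(y^{(t)})\le4H_t$.

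For the primal error, let $C_y:=Q_y-f$. By (6), $w^{(t)}$ minimizes $C_y(w)+\langle\nabla f(\hat w)-\Delta,w\rangle$ over $\mathcal S$. Comparing with $\hat w$ and using the smoothness of $f$, we get

$$
Q_y(w^{(t)})-Q_y(\hat w)\le\langle\Delta,w^{(t)}-\hat w\rangle+\frac L2\|w^{(t)}-\hat w\|^2\le\Bigl(1+\frac L{2\mu}\Bigr)\frac{H_t}{n\kappa}\le H_t.
$$

Since $P\le Q_y$, it follows that $h_{\rm P}^{(t)}\le F(y)+H_t\le5H_t$.

q.e.d. of Lemma 4

It remains to show that the actual run equals the ideal run with probability at least $1-\delta$. Let $y^{(t)}$ denote the centers of the ideal run, and define $\tilde w^{(t)}:=\mathrm{CrossFit}(y^{(t)},m,0)$ using the order $\tau$. Let $\mathcal B_t$ be the event that Step 4 produces different vectors $\alpha^{(t)}$ from $\tilde w^{(t)}$ and from $\hat w(y^{(t)})$. If no $\mathcal B_t$ occurs, the two runs coincide by induction on $t$.

Condition on $\omega_1,\dots,\omega_{t-1}$. This fixes $y^{(t)}$ and leaves $\tau$ and $\omega_t$ independent and uniform. Since $P(\hat w(y))\ge P(w_\star)$, we have $\frac\rho2\|y-\hat w(y)\|^2\le F(y)$. Theorem 2 and Lemma 4 therefore give

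$$
\mathbb E\|\tilde w^{(t)}-\hat w(y^{(t)})\|^2\le\frac{8nH_t}{\Gamma\rho}.
$$

For real numbers $u$ and $u'$, the probability that $\lfloor\omega_t+u\rfloor\ne\lfloor\omega_t+u'\rfloor$ is at most $|u-u'|$. Each map $w\mapsto\phi_i'(\langle w,x_i\rangle)$ is $(R/\gamma)$-Lipschitz. A union bound over $i$ and Jensen's inequality yield

$$
\Pr(\mathcal B_t)\le\frac{nR}{\gamma s_t}\sqrt{\frac{8nH_t}{\Gamma\rho}}
=\sqrt{\frac{8n^4\kappa L^2}{\Gamma\mu\rho}}
\le\sqrt{\frac{8n^6\kappa}{\Gamma W^2}}\le\frac\delta T.
$$

A union bound over $t$, together with Lemma 4, proves (9). The costs were established in Subsection 5.3.

q.e.d. of Theorem 1

**Proof of Corollary 1:** Take $T:=1+\lceil4\sqrt\kappa\,G\rceil$, so that $\log\Gamma=O(\Lambda)$.

(i) Let $m:=\lceil\sqrt{\log\Gamma}\rceil$. Then $2^m$ and $W$ are both $e^{O(\sqrt\Lambda)}$.

Suppose first that $W\le n$. Since $\log(1+\chi)\ge\frac12\min\{1,\chi\}$, the right side of (9) is at most $\epsilon_{\rm P}$ at

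$$
t=1+\Bigl\lceil4G\max\Bigl\{1,\sqrt{W\kappa/n}\Bigr\}\Bigr\rceil\le T.
$$

Stopping there costs at most $2^{m+1}nt$ reads, as claimed.

If $W>n$, use accelerated projected gradient descent instead. It takes $O(\sqrt\kappa\,G)$ passes in any order, and $\sqrt\kappa\le\sqrt{W\kappa/n}$.

(ii) Here $T\le6n^{3/2}$ and $\Gamma\le36n^{12}$. Let $m:=\lceil96/\nu\rceil$. For large $n$, we have $W\le n^{\nu/2}$ and hence $\chi\ge n^{\nu/4}$. By (9), $t=1+\lceil8G/(\nu\log n)\rceil\le T$ iterations suffice. The number of passes in each iteration depends only on $\nu$.

q.e.d. of Corollary 1

## Appendix C: Proof of Proposition 1

Let $d=n$, $\lambda=1/\kappa$ and $\mathcal I_\ge=[d]$. With $\mathbf e_i$ the standard unit vectors, take

$$
x_1=\frac{\mathbf e_1}{\sqrt2},\quad\phi_1(s)=\frac12\Bigl(s-\frac1{\sqrt2}\Bigr)^2,\qquad
x_i=\frac{\mathbf e_i-\mathbf e_{i-1}}{\sqrt2},\quad\phi_i(s)=\frac{s^2}2\quad(i\ge2).
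$$

Then $R=\gamma=1$. With the convention $w_0:=1$, we have $f_i(w)=\frac14(w_i-w_{i-1})^2$ and $P(0)=1/(4n)$.

Define $\psi>0$ by $\cosh\psi=1+n/\kappa$. The stationarity equations are $w_{h-1}+w_{h+1}=2w_h\cosh\psi$ for $h\in[n]$, with $w_{n+1}:=w_n$. Their solution is

$$
w_{\star,h}=\frac{\cosh((n+\frac12-h)\psi)}{\cosh((n+\frac12)\psi)}\ge e^{-h\psi}.
$$

It is positive, so it also solves the constrained problem.

Suppose that all vectors held are supported on the first $h-1$ coordinates. Then only example $h$ can enlarge the support, and it adds only coordinate $h$. To make coordinate $2k$ nonzero, the method must therefore read examples $1,2,\dots,2k$ as a subsequence. This takes $1+N$ passes, where $N$ counts the indices $i\in\{2,\dots,2k\}$ stored before $i-1$.

Reversing the storage order maps $N$ to $2k-1-N$, so $\Pr(N\ge k)=1/2$. On that event, every vector held after $k$ passes has $w_{2k}=0$. Strong convexity gives

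$$
P(w)-P(w_\star)\ge\frac\lambda2e^{-4k\psi}=\frac{2n}\kappa e^{-4k\psi}P(0).
$$

Finally, with $x:=n/\kappa$, we have $e^\psi=1+x+\sqrt{x^2+2x}\le(1+\sqrt{2x})^2$.

q.e.d. of Proposition 1
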